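# Full-Order Stability from One Additional Latent Coordinate in Fully Actuated Lagrangian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller designed in a $d$-dimensional latent space applies only $d$ independent forces to a system with $n$ degrees of freedom. Its guarantees therefore depend on the behavior of the $N=n-d$ discarded ones. We show that one more latent coordinate removes this dependence. The coordinate is the norm of the autoencoder's residual, finely corrugated with random Fourier features. We consider smooth, fully actuated Lagrangian systems, and references on the learned submanifold with bounded position, velocity and acceleration. A scalar PD loop on the new coordinate inherits the standard Lyapunov guarantee of full-order PD feedback with scalar nullspace gains, at the same gains and with arbitrarily small loss. Semi-global exponential input-to-state stability follows, without assuming damping, reducibility or an orthogonal projection. The coordinate has a kink on the submanifold and Lipschitz constant $O(\sqrt N)$, which is the optimal order for such a loop. Without it, even an exact reduced model can be unstabilizable, which refutes the natural reading of a conjecture of Friedl et al. The kink also matters. For force-free systems whose inertia is known up to a fixed factor, $C^2$ encoders with $C^1$ time-invariant feedback need $\Theta(N/\log N)$ additional coordinates to keep the product of force gain, overshoot and decay time polynomial in $N$.

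## I. Introduction

Tracking control of a fully actuated mechanical system is well understood when every degree of freedom has its own feedback loop. Feedforward compensation with proportional-derivative (PD) feedback then gives exponential convergence and robustness to model errors [4], [5]. For deformable objects and soft robots, one would like the same guarantees from a small learned model and a small number of loops.

Reduced-order Lagrangian neural networks (RO-LNNs) [2] provide such models by combining a constrained autoencoder (AE) [3] with learned latent dynamics. Friedl et al. [1] designed a PD+ law in the latent space and lifted its output through the encoder Jacobian. They observed that this makes the system *virtually underactuated*, because only $d$ independent forces are ever applied. Their stability results concern the latent space and the learned submanifold. They conjectured that local exponential input-to-state stability (ISS) extends to the full system under standard model reduction assumptions [1, Conjecture 1]. To act on the remaining errors, they proposed a hybrid law that returns to $n$ feedback loops.

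Destabilization of discarded modes is an old concern [6], and it limits recent latent controllers as well. Lepri et al. [7] study convergence of the encoded configuration. Lutkus et al. [8] transfer latent Lyapunov functions to the original system, and point out that the kernel of the encoder generally prevents a conclusion about the full state. Later work examines which training losses yield stabilizing latent feedback [9]. Pabon et al. [10] certify full-order constraints for reduced-order predictive control, but their transverse error bound stays bounded only if the transverse dynamics contract. This leaves a basic question: how large must the latent space be if nothing favorable is known about the discarded dynamics?

In this paper, we show that $d+1$ coordinates suffice for fully actuated systems and references on the learned submanifold (Sec. III). We construct a scalar function whose rate of change dominates, in mean square and up to a small error, the whole nullspace velocity along every curve with bounded position, velocity and acceleration. One damper on this function can then replace $N$ dampers. We also determine what fails if the function is omitted, made less steep, or made twice differentiable (Sec. IV).

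The construction borrows three ideas. Small, fast corrugations increase lengths in Nash's embedding theorem [11]. Our corrugation is a sum of random Fourier features [12]. Rank-one damping along a changing direction underlies persistent excitation [13], although here the direction is a fixed function of the configuration. Damping through one *quadratic* function is classical in bilinear control [14], but it needs spectral conditions and produces a cubic force, so it does not give exponential decay. Our bounds for smooth encoders are a robust, quantitative form of the multiplicity test for vibrating systems [15]. They are related to control energy bounds for networks [16] and to Scott's slowly converging Lanczos starting vectors [17].

The contributions are *(1)* a $(d+1)$-dimensional latent law that inherits the standard Lyapunov certificate of the hybrid law with scalar nullspace gains, and hence achieves semi-global exponential ISS of the full system; *(2)* proofs that the added dimension and the order of the Lipschitz constant are optimal for PD laws; and *(3)* exponential upper and lower bounds on the cost of smooth time-invariant designs under inertia uncertainty.

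## II. Preliminaries

Vector norms are Euclidean and matrix norms are spectral. Constants implied by $O(\cdot)$ are absolute.

### A. Lagrangian Systems

We consider
$$M(q)\ddot q+\big(C(q,\dot q)+D(q)\big)\dot q+g(q)=\tau+f(t),\qquad q\in\mathbb R^n. \tag{1}$$
The inertia $M\succ0$, the damping $D\succeq0$ and the potential force $g$ are smooth. The Coriolis matrix $C$ is smooth, linear in $\dot q$, and satisfies $\dot M=C+C^\top$. Any control force $\tau$ can be applied. The disturbance $f$ is measurable and bounded. We allow $D=0$ and unstable potentials.

### B. The Chart of a Constrained Autoencoder

Let $\rho:\mathbb R^n\to\mathbb R^d$ be the encoder, $\varphi$ the decoder, and $\mathcal S=\varphi(\mathbb R^d)$ the learned submanifold. Set $N=n-d\ge1$. Our only assumption on the AE is that there is a smooth diffeomorphism
$$q\mapsto(z,y)\in\mathbb R^d\times\mathbb R^N\quad\text{with}\quad z=\rho(q)\quad\text{and}\quad\varphi(z)\mapsto(z,0).$$

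The architecture used in RO-LNNs always has this property. Its encoder and decoder layers are $p\mapsto\varsigma^{-1}(\Psi^\top(p-b))$ and $\xi\mapsto\Phi\varsigma(\xi)+b$, where $\Psi^\top\Phi=I$ and $\varsigma$ is a diffeomorphism [3]. Append to each encoder layer the output $\Upsilon^\top(p-b)$, where the columns of $\Upsilon$ form a basis of $(\operatorname{im}\Phi)^\perp$. The layer becomes a diffeomorphism that maps the decoded value of $\xi$ to $(\xi,0)$. The appended outputs together form the *residual* $y$.

The form of (1) does not depend on coordinates. From now on we write $q=(z,y)$ and take all norms in this chart.

### C. Latent and Full-Order PD Control

Let $q_{\rm d}=(z_{\rm d},0)$ be a $C^2$ reference with $z_{\rm d},\dot z_{\rm d},\ddot z_{\rm d}$ bounded. Write $e=q-q_{\rm d}=(\check e,y)$ and $x=(e,\dot e)$. The latent law of [1] is $\tau=d\rho^\top\check\tau_{\rm c}=(\check\tau_{\rm c},0)$, where
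$$\check\tau_{\rm c}=\underbrace{\check M_\theta(z)\ddot z_{\rm d}+\big(\check C_\theta(z,\dot z)+\check D_\theta(z)\big)\dot z_{\rm d}+\check g_\theta(z)}_{\check\tau_{\rm FF}}-\check K_{\rm P}\check e-\check K_{\rm D}\dot{\check e}.$$
The learned coefficients are smooth but need not be accurate, and the gains are symmetric positive definite.

Our benchmark is the hybrid law of [1], written in the AE chart with scalar nullspace gains $k_{\rm p},k_{\rm d}>0$:
$$\tau=\big(\check\tau_{\rm c},\,-k_{\rm p}y-k_{\rm d}\dot y\big). \tag{2}$$
Its gain matrices are $K_{\rm P}=\operatorname{diag}(\check K_{\rm P},k_{\rm p}I)$ and $K_{\rm D}=\operatorname{diag}(\check K_{\rm D},k_{\rm d}I)$.

For any law of the form $\tau=(\check\tau_{\rm FF},0)+\tau_{\rm PD}$, the error satisfies
$$M\ddot e+C\dot e=\tau_{\rm PD}+h(t,x),\qquad h=(\check\tau_{\rm FF},0)+f-M\ddot q_{\rm d}-C\dot q_{\rm d}-D\dot q-g. \tag{3}$$
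We call $\Delta(t)=h(t,0)$ the total disturbance. It collects $f$, the latent modeling error, and the nullspace force along the reference. It does not depend on the state or on the gains. It vanishes when the feedforward alone produces the reference.

The function $h$ is affine in $\dot e$. Hence, for every $R>0$, there is $\Lambda\ge\max(1,R)$ such that, for all $t\geq 0$ and $|e|\le R$,
$$\Lambda^{-1}I\preceq M\preceq\Lambda I,\quad\|C(q,v)\|\le\Lambda|v|,\quad|\dot q_{\rm d}|\le\Lambda,\quad|h(t,x)-\Delta(t)|\le\Lambda|x|. \tag{4}$$

The standard Lyapunov function for (2) is the energy with a cross term [5],
$$\vartheta=\tfrac12\dot e^\top M\dot e+\epsilon\,e^\top M\dot e+\tfrac12e^\top(K_{\rm P}+\epsilon K_{\rm D})e.$$
From (3) and $\dot M=C+C^\top$,
$$\frac{d}{dt}\Big(\tfrac12\dot e^\top M\dot e+\epsilon\,e^\top M\dot e\Big)=(\dot e+\epsilon e)^\top\tau_{\rm PD}+\mathcal R, \tag{5}$$
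where $\mathcal R=\epsilon\,\dot e^\top(M\dot e+Ce)+(\dot e+\epsilon e)^\top h$. The derivative of $\vartheta$ under (2) is therefore the function
$$\mathcal F(t,x)=-\dot e^\top K_{\rm D}\dot e-\epsilon\,e^\top K_{\rm P}e+\mathcal R.$$

**Definition 1.** The gains are *certified* with positive constants $(\epsilon,v_1,\lambda,\gamma,R,\bar\vartheta)$ if, for all $t\ge0$ and all $x$ with $|e|\le R$,
$$\vartheta\ge v_1|x|^2,\qquad\mathcal F\le-\lambda\big(\vartheta-\gamma\|\Delta\|_\infty^2\big),\qquad\vartheta\ge\bar\vartheta\ \text{ whenever }|e|=R.$$

With certified gains, the full-order law (2) guarantees
$$\vartheta(t)\le\mathrm e^{-\lambda t}\vartheta(0)+\gamma\|\Delta\|_\infty^2 \tag{6}$$
whenever $|e(0)|<R$ and $\vartheta(0)+\gamma\|\Delta\|_\infty^2<\bar\vartheta$.

## III. Model-Based Control with One Additional Coordinate

Our aim is to recover (6) with one nullspace loop in place of $N$. Sec. III-A defines the controller, Sec. III-B analyzes the new coordinate, and Sec. III-C derives the guarantees for the full system.

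### A. An Augmented Latent Control Law

We extend the encoder to $\sigma(q)=(z,s(y))\in\mathbb R^{d+1}$, give the new coordinate the reference value zero, and lift the latent force as before:
$$\tau=d\sigma^\top\begin{pmatrix}\check\tau_{\rm c}\\-k_{\rm p}s-k_{\rm d}\dot s\end{pmatrix}=\big(\check\tau_{\rm c},\,-(k_{\rm p}s+k_{\rm d}\dot s)\nabla s(y)\big). \tag{7}$$

The obvious choice $s=|y|$ fails. For $\ddot y=\tau_y$ and $N\ge2$, circular motions of frequency $\sqrt{k_{\rm p}}$ keep $s$ constant and are never damped. We therefore corrugate the level sets of $|y|$.

Let $m=300N$, let $W\in\mathbb R^{m\times N}$ have rows $w_i^\top$, and fix a frequency $J\ge26\sqrt m$. Define
$$s(y)=|y|\left(1+\frac1J\,\psi\Big(J\frac y{|y|}\Big)\right),\qquad\psi(p)=\frac{13}{\sqrt m}\sum_{i=1}^m\big(1-\cos w_i^\top p\big), \tag{8}$$
with $s(0)=0$ and the convention $\nabla s(0)=0$. This function is positively homogeneous of degree one and smooth for $y\ne0$.

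We call $W$ *admissible* if $\|W\|\le3\sqrt m$ and, for every unit vector $v$, at least $m/5$ indices $i$ satisfy
$$|w_i^\top v|\ge\tfrac14\qquad\text{and}\qquad\big||w_i^\top v|-|w_j^\top v|\big|>m^{-6}\ \text{ for all }j\ne i. \tag{9}$$
Condition (9) prevents the features from canceling along any line. It involves no information about the system.

**Lemma 1.** *A matrix $W$ with independent standard Gaussian entries is admissible with probability at least $1-\mathrm e^{-N}$.*

The proof is in App. A. We fix an admissible $W$ from now on.

Closed-loop solutions are understood in the sense of Filippov, and they exist locally [18]. At almost every time with $y=0$, we also have $\dot y=0$. Since $\nabla s$ is bounded (Proposition 1), the regularized nullspace force is zero at those times. Every solution thus satisfies (1), (7) and $\dot s=\nabla s^\top\dot y$ almost everywhere. Our estimates hold for all solutions, so uniqueness is not needed.

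### B. Analysis of the Additional Coordinate

**Proposition 1 (Velocity detection).** *The function (8) satisfies*
$$|y|\le s(y)\le\Big(1+\frac{26\sqrt m}J\Big)|y|,\qquad y^\top\nabla s=s,\qquad|\nabla s|\le700\sqrt N. \tag{10}$$
*Let $y(t)$ be a curve with Lipschitz velocity on an interval $\mathcal I$ of length at most $1$, and suppose $|y|,|\dot y|,|\ddot y|\le a$ almost everywhere. Then, with an absolute constant $c_0$,*
$$\int_{\mathcal I}\dot s^2\,dt\ \ge\ \int_{\mathcal I}|\dot y|^2\,dt-c_0N^7J^{-1/5}a^2. \tag{11}$$

*Proof sketch.* The factor $|y|$ in (8) detects the radial velocity. Over a short time, the direction $y/|y|$ moves almost along a line. By (9), the squared slope of $\psi$ has long-run average at least one along every line, which detects the tangential velocity. App. B gives the complete proof. ∎

The gradient bound in (10) does not depend on $J$. Refining the corrugation therefore improves (11) without increasing the bound on the closed-loop acceleration.

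**Proposition 2 (Closed-loop energy balance).** *Let $\vartheta_s=\vartheta+\frac12(k_{\rm p}+\epsilon k_{\rm d})(s^2-|y|^2)$. Under the law (7), almost everywhere,*
$$\dot\vartheta_s\le\mathcal F(t,x)+k_{\rm d}\big(|\dot y|^2-\dot s^2\big). \tag{12}$$

*Proof.* By (10), $(\dot y+\epsilon y)^\top\nabla s=\dot s+\epsilon s$. The nullspace part of $(\dot e+\epsilon e)^\top\tau_{\rm PD}$ is therefore
$$-k_{\rm d}\dot s^2-\epsilon k_{\rm p}s^2-(k_{\rm p}+\epsilon k_{\rm d})s\dot s.$$
All other terms in (5) are the same functions of $(t,x)$ as under (2). Hence
$$\dot\vartheta_s=\mathcal F+k_{\rm d}(|\dot y|^2-\dot s^2)+\epsilon k_{\rm p}(|y|^2-s^2),$$
and the last term is nonpositive. ∎

### C. Stability and Convergence of the Full System

We can now state the main result.

**Theorem 1 (Transfer of the full-order guarantee).** *In the setting of Sec. II, let the gains be certified, let $W$ be admissible, and let $\delta\in(0,1)$. There is $J_0$ such that the following holds for every $J\ge J_0$. Each solution of (1) under the $(d+1)$-dimensional latent law (7)–(8) with*
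$$|e(0)|<R,\qquad(1+\delta)\big(\vartheta(0)+\gamma\|\Delta\|_\infty^2\big)<\bar\vartheta$$
*extends to all $t\ge0$ and satisfies*
$$\vartheta(t)\le(1+\delta)\Big(\mathrm e^{-(1-\delta)\lambda t}\vartheta(0)+\gamma\|\Delta\|_\infty^2\Big). \tag{13}$$
*One can take $J_0$ to be a fixed polynomial in $N$, $\Lambda$, $\|K_{\rm P}\|$, $\|K_{\rm D}\|$, $\epsilon$, $\lambda$, $1/\lambda$, $1/v_1$, $1/\gamma$ and $1/\delta$.*

*Proof sketch.* While (13) holds, the acceleration is bounded by a multiple of the square root of its right-hand side, independently of $J$. By (11), the last term of (12) then contributes only a small fraction of that right-hand side on each short interval. This improves the assumed bound, and continuity completes the argument. App. C gives the complete proof. ∎

The rate, disturbance gain and region of attraction in (6) are thus retained up to an arbitrarily small loss. Since certified gains always exist, we obtain a guarantee for every system of the form (1).

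**Corollary 1 (Semi-global exponential ISS).** *In the setting of Sec. II, fix $R>0$ and $\Lambda$ as in (4). Choose $K_{\rm P}=K_{\rm D}=\beta I$ with $\beta\ge16\Lambda^2$, and let $J$ exceed a fixed polynomial in $N$ and $\beta$. If $|x(0)|\le R/4$ and $\|\Delta\|_\infty\le\beta R/8$, then under (7)–(8), for all $t\ge0$,*
$$|e(t)|^2+\frac{|\dot e(t)|^2}{2\Lambda\beta}\le6\,\mathrm e^{-t/8}|x(0)|^2+\frac{24}{\beta^2}\|\Delta\|_\infty^2. \tag{14}$$

*Proof.* Take $\epsilon=1$. For $|e|\le R$, (4) and Young's inequality give
$$\frac{|\dot e|^2}{4\Lambda}+\frac\beta2|e|^2\le\vartheta\le2\beta|x|^2$$
and
$$\mathcal R\le4\Lambda^2|x|^2+\sqrt2\,|x||\Delta|\le\frac\beta2|x|^2+\frac2\beta|\Delta|^2.$$
Since $\mathcal F=-\beta|x|^2+\mathcal R$, the gains are certified with $v_1=1/(4\Lambda)$, $\lambda=1/4$, $\gamma=8/\beta$ and $\bar\vartheta=\beta R^2/2$. The hypotheses give $\vartheta(0)+\gamma\|\Delta\|_\infty^2\le\beta R^2/4$. Theorem 1 with $\delta=1/2$ yields (14). ∎

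**Remark 1.** Neither $\Lambda$ nor $\Delta$ depends on $\beta$. Corollary 1 therefore covers any bounded set of initial states and any bounded disturbance, and the residual position and velocity errors tend to zero as $\beta\to\infty$. One choice of $(W,J,\beta)$ serves all systems and references that satisfy the stated bounds. A better learned model reduces the latent part of $\Delta$, and convergence is exact when $\Delta=0$.

## IV. Limits of Reduced-Order Controllers

The law (7) uses an extra dimension, a steep coordinate, and a kink on $\mathcal S$. This section examines each in turn.

### A. Latent Dimension

Conjecture 1 of [1] does not specify its nullspace disturbances. We read it as asserting at least that an exact model of an attracting submanifold gives a stable set-point. Part (a) below refutes this statement, even for an orthogonal projection and an arbitrary latent controller.

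**Proposition 3.**

*(a) There is a damped linear system with $n=2$ and a smooth AE with $d=1$ such that $T\mathcal S$ attracts all unforced motions exponentially, the latent model is exact on $T\mathcal S$, and the projection is $M$-orthogonal on $\mathcal S$. Yet no feedback of the form $\tau=d\rho^\top u$ makes the set-point $0\in\mathcal S$ stable.*

*(b) Let $\sigma:\mathbb R^n\to\mathbb R^{d'}$ be continuous, with $d'\le d$. Every neighborhood of $0$ contains points $q_*\in\mathcal S$ and $q\ne q_*$ with $\sigma(q)=\sigma(q_*)$. Hence, for $g=f=0$, PD feedback on $\sigma-\sigma(q_*)$ cannot regulate the system to all set-points of $\mathcal S$ near $0$ with a common radius of attraction.*

*Proof.* (a) Take
$$\ddot p+\dot p+1=\tau_1,\qquad\ddot y+\dot y+y=\tau_2,\qquad\varphi(z)=(z,0),\qquad\rho(p,y)=p+y^2.$$
The three stated properties are immediate, with latent model $\ddot z+\dot z+1=u$. The lifted force is $(u,2yu)$. Eliminating $u$ and setting $r=\dot y-2\dot py$ gives $\dot r=y-r-2\dot p\dot y$. For $Z=y^2+2yr$, it follows that
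$$\dot Z=2r^2+(2+4\dot p-8\dot p^2)y^2\ge Z/2\qquad\text{while }|\dot p|\le1/8.$$
A solution starting at rest with $y\ne0$ has $Z(0)>0$. It must therefore leave the ball $|(p,y,\dot p,\dot y)|\le1/8$, whatever the input $u(t)$.

(b) After padding $\sigma$ with zeros, assume $d'=d$. If $\sigma$ is not injective on the part of $\mathcal S$ in the neighborhood, we are done. Otherwise, by invariance of domain, the image of that part contains a neighborhood of $\sigma(0)$. It thus contains $\sigma(q)$ for some $q\notin\mathcal S$ close to $0$. At rest at $q$, the PD command for the corresponding $q_*$ vanishes, so the system can remain there. ∎

### B. Lipschitz Constant

By (10), the feedback force in (7) can be of order $N$ times larger than that in (2). The next result shows that this order of the Lipschitz constant is unavoidable.

**Proposition 4.** *Let $N\ge2$. Let $s:\mathbb R^N\to\mathbb R$ be $L$-Lipschitz and $C^2$ away from $0$, with $s(0)=0$. Suppose that all solutions of $\ddot y=-(k_{\rm p}s+k_{\rm d}\dot s)\nabla s$ starting near the origin satisfy $|(y,\dot y)(t)|\le c\,\mathrm e^{-\alpha t}|(y,\dot y)(0)|$, where $\alpha>0$. Then $L^2\ge2N\alpha/k_{\rm d}$.*

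*Proof.* Off $\{y=0\}$, the vector field is $C^1$ with divergence $-k_{\rm d}|\nabla s|^2\ge-k_{\rm d}L^2$. Until it first reaches $\{y=0\}$, the flow multiplies volumes by at least $\mathrm e^{-k_{\rm d}L^2t}$.

Fix $T>0$ and a small ball of initial states centered at the origin. Speeds are uniformly bounded. A solution with $|y(0)|>r$ that reaches $y=0$ by time $T$ therefore first spends a time at least proportional to $r$ in $\{0<|y|<r\}$. At bounded speeds, this set has phase volume at most a constant times $r^N$. By Fubini's theorem, such initial states have volume at most a constant times $r^{N-1}$. Letting $r\to0$ shows that almost every solution avoids $y=0$ up to time $T$.

Comparing volumes now gives $\mathrm e^{-k_{\rm d}L^2T}\le(c\,\mathrm e^{-\alpha T})^{2N}$. Let $T\to\infty$. ∎

### C. Smooth Encoders

Fix $\kappa>1$, and let $\mathcal P_\kappa$ be the family of force-free systems
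$$\ddot z=\tau_z,\qquad M_y\ddot y=\tau_y,\qquad M_y\text{ constant},\quad I\preceq M_y\preceq\kappa I.$$
They share the same exact reduced model, so data on $\mathcal S$ cannot distinguish them.

A *design with $k$ additional coordinates* consists of an encoder $\sigma=(z,s(z,y))$ with $s\in\mathbb R^k$ and, for each set-point $q_*=(z_*,0)$, a time-invariant controller
$$\dot\xi=F(\xi,\sigma,\dot\sigma),\qquad\tau=d\sigma^\top U(\xi,\sigma,\dot\sigma).$$
The controller state $\xi$ may have any finite dimension. The design is *smooth* if $s$ is $C^2$ and $F,U$ are $C^1$.

Let $X=(q-q_*,\dot q,\xi)$. The *cost* of a design is the infimum of $cG/\alpha$ over positive constants such that, for every set-point and every system in $\mathcal P_\kappa$,
$$|X(t)|\le c\,\mathrm e^{-\alpha t}|X(0)|\qquad\text{and}\qquad|\tau|\le G|X| \tag{15}$$
for all sufficiently small initial states. It is the product of overshoot, force gain and decay time. It is infinite if no such constants exist.

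**Theorem 2 (The cost of smoothness).** *Let $N\ge2$ and $\kappa>1$.*

*(a) Every smooth design with $k\le1$ has infinite cost.*

*(b) For $2\le k<N$, the infimum $\Gamma_k$ of the costs of smooth designs satisfies, with an absolute constant $c_1$,*
$$\kappa^{\frac N{2(k-1)}-2}\ \le\ \Gamma_k\ \le\ (2\kappa)^{\frac{c_1N}{k-1}}.$$

*(c) With suitable gains and frequency, the design (7)–(8) has $k=1$ and cost $O(\kappa^{7/2}N)$.*

*Proof sketch.* Displacements in $\ker d\sigma$ are invisible to a smooth controller at first order. They feel only the stiffness created by the curvature of the encoder under a constant latent force. If too many eigenvalues of this stiffness lie within a factor $\kappa$, some inertia in $\mathcal P_\kappa$ turns an invisible displacement into an undamped mode. The eigenvalues must therefore grow geometrically. Conversely, a geometric sequence of stiffnesses with $k-1$ suitable dampers stabilizes the whole family. App. D and App. E give the complete proof. ∎

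For fixed $\kappa$, order $N/\log N$ additional coordinates are thus necessary and sufficient for a smooth design of polynomial cost. One coordinate with a kink achieves linear cost.

## V. Discussion

For fully actuated Lagrangian systems, full-order guarantees do not require the latent space to grow with the system, and they do not require the discarded dynamics to be stable. One corrugated coordinate, appended without retraining, recovers the standard guarantee of full-order PD feedback. Theorem 2 identifies smoothness across the learned submanifold as the obstacle for time-invariant designs.

The results are theoretical, and we report no experiments. They assume exact measurements in continuous time, and evaluating $s$ and $\dot s$ in software uses the full state. With the other parameters fixed, the proof gives $J_0$ of order $N^{45}$. We have not optimized this exponent, and a fine corrugation will be sensitive to noise and sampling.

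Actuators with a prescribed underactuated input matrix are not covered, because the lifted force (7) must be realizable. The lower bounds of Theorem 2 also leave open what smooth time-varying feedback can achieve.

## References

[1] K. Friedl, N. Jaquier, S. Kim, J. Lundell, and D. Kragic. Reduced-order control and geometric structure of learned Lagrangian latent dynamics. arXiv:2602.08963, 2026.

[2] K. Friedl, N. Jaquier, J. Lundell, T. Asfour, and D. Kragic. A Riemannian framework for learning reduced-order Lagrangian dynamics. *ICLR*, 2025.

[3] S. E. Otto, G. R. Macchio, and C. W. Rowley. Learning nonlinear projections for reduced-order modeling of dynamical systems using constrained autoencoders. *Chaos*, 33, 2023.

[4] B. Paden and R. Panja. Globally asymptotically stable 'PD+' controller for robot manipulators. *Int. J. Control*, 47, 1988.

[5] J. T. Wen and D. S. Bayard. New class of control laws for robotic manipulators. Part 1: Non-adaptive case. *Int. J. Control*, 47, 1988.

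[6] M. J. Balas. Feedback control of flexible systems. *IEEE Trans. Automatic Control*, 23, 1978.

[7] M. Lepri, D. Bacciu, and C. Della Santina. Neural autoencoder-based structure-preserving model order reduction and control design for high-dimensional physical systems. arXiv:2312.06256, 2023.

[8] P. Lutkus, K. Wang, L. Lindemann, and S. Tu. Latent representations for control design with provable stability and safety guarantees. arXiv:2505.23210, 2025.

[9] P. Lutkus, L. Lindemann, and S. Tu. Learning stabilizing latent feedback controllers via multi-step backward losses. arXiv:2610.40931, 2026.

[10] L. Pabon, J. Köhler, R. Kasichainula, and M. Pavone. Full-order safety for nonlinear reduced-order MPC. arXiv:2610.19250, 2026.

[11] J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60, 1954.

[12] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

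[13] A. P. Morgan and K. S. Narendra. On the uniform asymptotic stability of certain linear nonautonomous differential equations. *SIAM J. Control Optim.*, 15, 1977.

[14] J. M. Ball and M. Slemrod. Feedback stabilization of distributed semilinear control systems. *Appl. Math. Optim.*, 5, 1979.

[15] P. C. Hughes and R. E. Skelton. Controllability and observability of linear matrix-second-order systems. *J. Applied Mechanics*, 47, 1980.

[16] F. Pasqualetti, S. Zampieri, and F. Bullo. Controllability metrics, limitations and algorithms for complex networks. *IEEE Trans. Control of Network Systems*, 1, 2014.

[17] D. S. Scott. How to make the Lanczos algorithm converge slowly. *Mathematics of Computation*, 33, 1979.

[18] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[19] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

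[20] D. Wei. Diffusion and mixing in fluid flow via the resolvent estimate. *Science China Mathematics*, 64, 2021.

## Appendix

### A. Proof of Lemma 1: Admissibility of Random Features

We use two standard facts. The unit sphere of $\mathbb R^N$ has an $\eta$-net with at most $(1+2/\eta)^N$ points. Also, $\Pr(\|W\|>\sqrt m+\sqrt N+t)\le\mathrm e^{-t^2/2}$ [19]. Thus $\|W\|\le3\sqrt m$ except with probability $\mathrm e^{-m/2}$. We intersect this event with two others.

*1) Many large projections.* For a fixed unit vector $v_0$, we have $\Pr(|w_i^\top v_0|\ge1/2)>0.6$. By Hoeffding's inequality, at least $m/2$ indices have this property, except with probability $\mathrm e^{-m/50}$. This holds throughout a $1/24$-net, except with probability $49^N\mathrm e^{-6N}\le\mathrm e^{-2N}$.

If $|v-v_0|\le1/24$, then $|W(v-v_0)|^2\le m/64$. At most $m/4$ projections therefore change by more than $1/4$. Hence every unit vector $v$ has at least $m/4$ indices with $|w_i^\top v|\ge1/4$.

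*2) Few close pairs.* Call distinct indices $i,j$ *$\eta$-close for $v$* if $\big||w_i^\top v|-|w_j^\top v|\big|\le\eta$. Put $\zeta=m^{-6}$. The density of $|w_i^\top v_0|$ is at most one, so a given pair is $4\zeta$-close with probability at most $8\zeta$. Disjoint pairs are independent. Thus $2N$ disjoint $4\zeta$-close pairs exist for $v_0$ with probability at most $(4m^2\zeta)^{2N}$.

Over a net of mesh $\zeta/(3\sqrt m)$, this probability is at most
$$(7\sqrt m/\zeta)^N(4m^2\zeta)^{2N}=(112\,m^{-3/2})^N\le\mathrm e^{-3N}.$$
Passing to a nearest net point changes each projection by at most $\zeta$. Outside this exceptional event, no unit vector $v$ has $2N$ disjoint $2\zeta$-close pairs.

A maximal disjoint family of such pairs covers fewer than $4N$ indices. No two uncovered indices are $2\zeta$-close, so each covered index is $\zeta$-close to at most one uncovered index. Fewer than $8N$ indices therefore have a $\zeta$-close partner.

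At least $m/4-8N\ge m/5$ indices satisfy (9). The total failure probability is at most $\mathrm e^{-150N}+\mathrm e^{-2N}+\mathrm e^{-3N}\le\mathrm e^{-N}$. ∎

### B. Proof of Proposition 1: Velocity Detection

The bound $\|W\|\le3\sqrt m$ gives
$$0\le\psi\le26\sqrt m,\qquad|\nabla\psi|\le39\sqrt m,\qquad\|\nabla^2\psi\|\le117\sqrt m. \tag{16}$$
With $\hat y=y/|y|$,
$$\nabla s=\big(1+\psi(J\hat y)/J\big)\hat y+(I-\hat y\hat y^\top)\nabla\psi(J\hat y).$$
This proves (10). By homogeneity, it suffices to prove (11) for $a=1$.

*1) Straight lines.* Fix a point $p$ and a unit vector $v$, and set $a_i=w_i^\top v$. The slope of $\psi$ along the line is
$$Q(\xi)=v^\top\nabla\psi(p+\xi v)=\frac{13}{\sqrt m}\sum_ia_i\sin(a_i\xi+w_i^\top p).$$
Write $Q=Q_1+Q_2$, where $Q_1$ contains the indices satisfying (9). Then $Q^2\ge Q_1^2+2Q_1Q_2$. Expand the right-hand side into sinusoids. Its constant term is at least
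$$\frac{169}{2m}\cdot\frac m5\cdot\frac1{16}>1.$$
By (9), every other term has frequency at least $m^{-6}$. The amplitudes of these terms sum to at most $\frac{169}m(\sum_i|a_i|)^2=O(m)$. Hence $\int_0^XQ^2\,d\xi\ge X-O(N^7)$ for all $X\ge0$. After rescaling, for all $\omega\in\mathbb R^N$ and $\ell>0$,
$$\int_0^\ell\big(\omega^\top\nabla\psi(p+Jt\omega)\big)^2dt\ge\ell|\omega|^2-O(N^7)\,|\omega|/J. \tag{17}$$

*2) Pieces away from the origin.* Put $\nu=J^{-1/5}$ and $\ell=\nu^4$, so that $1/J=\ell\nu$. Cut $\mathcal I$ into pieces of length $\ell$. A shorter leftover piece contributes at most $\ell$ to $\int|\dot y|^2$.

Let $\varrho=|y|$. Consider a piece, shifted to $[0,\ell]$, with $\varrho(0)\ge2\nu$. Then $\varrho\ge\nu$ on the piece. The tangential velocity is $v_\perp=\varrho\dot{\hat y}=\dot y-\dot\varrho\hat y$, and $\dot\varrho^2+|v_\perp|^2=|\dot y|^2\le1$. Differentiation gives
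$$|\dot{\hat y}|\le1/\nu,\qquad|\ddot\varrho|\le2/\nu,\qquad|\dot v_\perp|\le4/\nu,\qquad|\ddot{\hat y}|\le5/\nu^2.$$

We compare the exact derivative
$$\dot s=\dot\varrho\big(1+\psi(J\hat y)/J\big)+v_\perp^\top\nabla\psi(J\hat y)$$
with the approximation
$$S(t)=\dot\varrho(0)+v_\perp(0)^\top\nabla\psi\big(J\hat y(0)+Jt\dot{\hat y}(0)\big).$$
By (16), $|S|=O(\sqrt N)$ and
$$|\dot s-S|=O(\sqrt N)\Big(\frac\ell\nu+\frac1J+\frac{J\ell^2}{\nu^2}\Big)=O(\sqrt N\nu).$$
Therefore $\dot s^2\ge S^2-O(N\nu)$.

The second summand of $S$ is the time derivative of $\varrho(0)\psi(\cdots)/J$. The cross term in $\int S^2$ is thus $O(\sqrt N/J)$. Applying (17) with $\omega=\dot{\hat y}(0)$, and using $\varrho(0)^2|\omega|\le1$, gives
$$\int_0^\ell S^2\,dt\ge\ell|\dot y(0)|^2-O(N^7/J).$$
Since $\ell|\dot y(0)|^2\ge\int_0^\ell|\dot y|^2dt-\ell^2$, we obtain
$$\int_0^\ell\dot s^2\,dt\ge\int_0^\ell|\dot y|^2\,dt-O(N^7\nu\ell).$$
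There are at most $1/\ell$ pieces, so these errors sum to $O(N^7\nu)$.

*3) Pieces near the origin.* On every other piece, $|y|\le3\nu$. Let $\chi(y)=\nu y/\sqrt{\nu^2+|y|^2}$. Then $|\chi|\le\nu$ and $d\chi\succeq\nu^3(\nu^2+|y|^2)^{-3/2}I$. Integration by parts gives
$$10^{-3/2}\int_{\{|y|\le3\nu\}}|\dot y|^2dt\le\int_{\mathcal I}\dot y^\top d\chi\,\dot y\,dt=\big[\dot y^\top\chi\big]_{\partial\mathcal I}-\int_{\mathcal I}\ddot y^\top\chi\,dt\le3\nu.$$
These pieces contribute $O(\nu)$ to $\int|\dot y|^2$, which completes the proof of (11). ∎

### C. Proof of Theorem 1: Transfer of the Full-Order Guarantee

Let $\nu=J^{-1/5}$. The letter $P$ denotes polynomials in the quantities listed in the theorem. They may change from line to line, and they do not depend on $J$, on time or on the solution. By (10) and $\vartheta\ge v_1|x|^2$,
$$\vartheta\le\vartheta_s\le(1+P\nu)\vartheta\qquad\text{for }|e|\le R. \tag{18}$$

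Choose $b>\gamma\|\Delta\|_\infty^2$ with $(1+\delta)(\vartheta(0)+b)<\bar\vartheta$, and set
$$E(t)=\mathrm e^{-(1-\delta)\lambda t}\vartheta(0)+b.$$
Suppose that, on an interval $[0,T]$,
$$|e|\le R\qquad\text{and}\qquad\vartheta\le(1+\delta)E. \tag{19}$$
Both inequalities are strict at time $0$. We show that they are also strict at time $T$.

*1) Acceleration bound.* On $[0,T]$, we have $|x|\le P\sqrt E$ and $|\Delta|\le P\sqrt E$. Evaluating $\vartheta$ at $|e|=R$, $\dot e=0$ shows that $\bar\vartheta\le P$. Hence $E\le P$, and the Coriolis force satisfies $|C\dot e|\le P\sqrt E$. Equations (3), (4) and (10) now give
$$|y|,\ |\dot y|,\ |\ddot y|\le P\sqrt{E(t)}\qquad\text{almost everywhere}.$$

*2) Short intervals.* By (12) and Definition 1,
$$\dot\vartheta_s\le-\lambda(\vartheta_s-b)+r(t),\qquad r=\lambda(\vartheta_s-\vartheta)+k_{\rm d}(|\dot y|^2-\dot s^2). \tag{20}$$
Since $E$ is nonincreasing, (11), (18) and Step 1 imply
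$$\int_{t_1}^{t_2}r\,dt\le P\nu E(t_1)\qquad\text{whenever }0\le t_1\le t_2\le\min(T,t_1+1). \tag{21}$$

*3) Summation.* Starting from $T$ and moving backwards, cut $[0,T]$ into intervals $\mathcal I_0,\mathcal I_1,\dots$ of length $\ell=1/(1+\lambda)$. The last one may be shorter. The weight $\mathrm e^{-\lambda(T-t)}$ is positive and increasing. The second mean value theorem therefore gives $t_j\in\mathcal I_j$ with
$$\int_{\mathcal I_j}\mathrm e^{-\lambda(T-t)}r\,dt=\mathrm e^{-\lambda j\ell}\int_{t_j}^{T-j\ell}r\,dt\le P\nu\,\mathrm e^{1-\delta\lambda j\ell}E(T).$$
Here we used (21), the bound $E(t_j)\le\mathrm e^{(1-\delta)\lambda(j+1)\ell}E(T)$, and $\lambda\ell\le1$. Moreover, $\sum_j\mathrm e^{-\delta\lambda j\ell}\le2/(\delta\lambda\ell)\le P$. Integrating (20) and using (18) gives
$$\vartheta(T)\le\vartheta_s(T)\le\mathrm e^{-\lambda T}\vartheta_s(0)+b+P\nu E(T)\le(1+P\nu)E(T).$$

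Take $J_0=26m+(2P/\delta)^5$ for this final polynomial $P$. For $J\ge J_0$, we obtain $\vartheta(T)\le(1+\delta/2)E(T)<\bar\vartheta$, and hence also $|e(T)|<R$.

By continuity, (19) holds as long as the solution exists. The state stays bounded, so the solution extends to all times. Letting $b\downarrow\gamma\|\Delta\|_\infty^2$ proves (13). ∎

### D. Proof of Theorem 2, Part 1: Lower Bounds

Consider a smooth design with $k<N$ that satisfies (15).

*1) Invisible displacements.* Let $B(z)=\partial_ys(z,0)$. Choose $z_*$ where its rank $r$ is maximal, and hence locally constant. Write $B=B(z_*)$. Let $b\in\mathbb R^k$ be the equilibrium force on the additional coordinates. Since $\tau=0$ at equilibrium, $B^\top b=0$. Define the symmetric matrix
$$H=-\sum_ib_i\,\partial_y^2s_i(z_*,0),$$
which does not depend on $M_y$.

Take $v\in\ker B$. A displacement or velocity $(0,v)$ changes neither $\sigma$ nor $\dot\sigma$ to first order. The velocity therefore produces no first-order force. The displacement produces a force with $y$-component $-Hv$ and $z_j$-components $b^\top(\partial_{z_j}B)v$.

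The latter vanish. Indeed, constant rank lets us extend $v$ to a $C^1$ section $v(z)\in\ker B(z)$, and then
$$b^\top(\partial_{z_j}B)v=-b^\top B\,\partial_{z_j}v=0.$$
Let $X_1(v)$ and $X_2(v)$ denote this displacement and this velocity as state vectors. The linearized closed-loop matrix $A$ satisfies
$$AX_1(v)=-X_2(M_y^{-1}Hv),\qquad AX_2(v)=X_1(v),\qquad v\in\ker B. \tag{22}$$

The closed-loop vector field is $C^1$. Differentiating (15) at the origin gives $\|\mathrm e^{tA}\|\le c\,\mathrm e^{-\alpha t}$, so $\|A^{-1}\|\le c/\alpha$. Taking $M_y=I$ in (22), and using the force bound in (15), we obtain
$$\frac\alpha c|v|\le|Hv|\le G|v|\qquad\text{for }v\in\ker B. \tag{23}$$
Since $k<N$, the kernel is nontrivial. Thus $H\ne0$ and $b\ne0$. From $B^\top b=0$, we conclude that $r\le k-1$.

*2) Eigenvalue clusters are impossible.* Suppose that $H$ has $r+1$ eigenvalues of the same sign, counted with multiplicity, whose absolute values lie in $[\mu,\kappa\mu]$ for some $\mu>0$. Let $\mathcal E$ be the span of the corresponding eigenvectors. Set $M_y=|H|/\mu$ on $\mathcal E$ and $M_y=I$ on $\mathcal E^\perp$. This system belongs to $\mathcal P_\kappa$.

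By dimension, there is a nonzero $v\in\mathcal E\cap\ker B$, and $M_y^{-1}Hv=\pm\mu v$. By (22), the plane spanned by $X_1(v)$ and $X_2(v)$ is invariant, and $A$ has zero trace on it. This contradicts exponential stability.

If $r=0$, any nonzero eigenvalue of $H$ forms such a cluster. Hence $r\ge1$ and $k\ge2$, which proves (a).

*3) Geometric growth.* Let $\eta_1\le\dots\le\eta_N$ be the absolute eigenvalues of $H$. The span of the first $r+1$ eigenvectors meets $\ker B$ nontrivially, and so does the span of the last $r+1$. By (23),
$$\eta_{r+1}\ge\alpha/c,\qquad\eta_{N-r}\le G.$$
Among any $2r+1$ nonzero eigenvalues, $r+1$ share a sign. Step 2 therefore gives $\eta_{j+2r}>\kappa\eta_j$ for $r+1\le j\le N-2r$. If $N>2r$, then
$$\frac{cG}\alpha\ge\kappa^{\lfloor(N-2r-1)/(2r)\rfloor}\ge\kappa^{N/(2r)-2}.$$
If $N\le2r$, the final bound holds because (23) gives $cG/\alpha\ge1$. Since $r\le k-1$, the lower bound in (b) follows. ∎

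### E. Proof of Theorem 2, Part 2: Upper Bounds

*1) A smooth design.* Put $r=k-1$, $\mu=2\kappa$ and $p=\lceil N/r\rceil\le2N/r$. Split $y$ into blocks $y_1,\dots,y_p\in\mathbb R^r$, padding the last with zeros. Define
$$(Hy)_j=\mu^jy_j,\qquad By=\sum_{j=1}^p\mu^{j/2}y_j,\qquad s=\big(By,\ \tfrac12y^\top Hy\big).$$
Apply the static latent law $U=(-(z-z_*)-\dot z,\,-B\dot y,\,-1)$. The $z$-dynamics decay with absolute constants, and
$$M_y\ddot y+B^\top B\dot y+Hy=0. \tag{24}$$

*2) No mode is invisible.* For real $y\in\ker B$, set $S_j=\sum_{i\le j}\mu^{i/2}y_i$, so that $S_0=S_p=0$. For $\zeta\ge0$, put $a_j=1-\zeta\mu^{-j}$. Then
$$y^\top(H-\zeta I)(H-\mu\zeta I)y=\sum_{j=1}^p\mu^ja_ja_{j-1}|S_j-S_{j-1}|^2=\sum_{j=1}^p\mu^j|a_jS_j-a_{j-1}S_{j-1}|^2.$$
In the last equality, the cross terms agree directly. The coefficients of $|S_j|^2$ for $0<j<p$ agree because $a_{j-1}+\mu a_{j+1}=(1+\mu)a_j$.

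The quadratic form is therefore nonnegative, which means
$$\Big|\Big(H-\frac{1+\mu}2\zeta I\Big)y\Big|\ge\frac{\mu-1}2\zeta|y|.$$
This extends to complex $y\in\ker B$ by separating real and imaginary parts. Take $\zeta=\omega^2(1+\kappa)/(1+\mu)$ for real $\omega$. Since $\|M_y-\frac{1+\kappa}2I\|\le\frac{\kappa-1}2$,
$$|(H-\omega^2M_y)y|\ge\frac{\mu-\kappa}{\mu+1}\,\omega^2|y|\ge\frac{\omega^2}3|y|\qquad\text{for }y\in\ker B. \tag{25}$$

*3) Resolvent bound.* Let $A_y$ be the first-order matrix of (24). The norms of $A_y$, $B$ and $H$ are at most $\mu^{O(p)}$. Define $T(\omega)=H-\omega^2M_y+\mathrm i\omega B^\top B$, and let $y$ be a complex unit vector.

If $|\omega|\le1$, then $|Ty|\ge\operatorname{Re}y^*Ty\ge\kappa$.

If $1\le|\omega|\le\|A_y\|+1$, the imaginary part of $y^*Ty$ gives $|By|^2\le|Ty|$. Since $BB^\top\succeq I$, the vector $y$ lies within distance $|By|$ of $\ker B$. Applying (25) to its projection gives
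$$\tfrac13\big(1-|By|\big)\le|Ty|+\mu^{O(p)}|By|.$$
Together, these inequalities imply $|Ty|\ge\mu^{-O(p)}$.

The equation $(\mathrm i\omega I-A_y)(y,v)=(f_1,f_2)$ is equivalent to
$$v=\mathrm i\omega y-f_1,\qquad Ty=M_yf_2+(\mathrm i\omega M_y+B^\top B)f_1.$$
Hence $\|(\mathrm i\omega I-A_y)^{-1}\|\le\mu^{O(p)}$ in both frequency ranges. For $|\omega|>\|A_y\|+1$, this norm is at most one.

*4) Decay.* We use the following theorem [20]. If a matrix $A$ is dissipative for an inner product, and $\|(\mathrm i\omega I-A)^{-1}\|\le1/\alpha$ in the induced norm for all real $\omega$, then $\|\mathrm e^{tA}\|\le\mathrm e^{\pi/2-\alpha t}$ in that norm.

The matrix $A_y$ is dissipative for the energy norm $(y^*Hy+\dot y^*M_y\dot y)^{1/2}$. This norm is equivalent to the Euclidean norm within a factor $\mu^{O(p)}$. Thus (15) holds with $c,G,1/\alpha\le\mu^{O(p)}$, uniformly over $\mathcal P_\kappa$. This proves the upper bound in (b).

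*5) The corrugated design.* For regulation in $\mathcal P_\kappa$ with the exact latent model, $h=0$. Apply Corollary 1 with $R=1$, $\Lambda=\kappa$ and $\beta=16\kappa^2$. It gives $c=\sqrt{12\kappa\beta}$ and $\alpha=1/16$. By (7) and (10), $G=O(\beta N)$. The cost is therefore $O(\kappa^{7/2}N)$, which proves (c). ∎
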